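# Independent Learning in Markov Potential Games without a Common Algorithm or Timescale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted Markov potential games in which each player sees only the state and her own reward, and chooses her policy update rule and learning rates privately. One player's policy may therefore change much faster than another player can estimate values. We introduce a filter that each player applies to her own policy updates. It discards changes whose estimated gain is below a tolerance, and it tunes that tolerance from the distance her policy has travelled. Under conditions on each player separately, the joint policy almost surely has finite length and converges at a polynomial rate to a single exact Nash equilibrium. No isolation or genericity of equilibria is assumed. We also construct a team game in which the unfiltered actor-critic dynamics of Maheshwari, Wu, Pai and Sastry, run with uncoordinated step sizes, stay bounded away from equilibrium.

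## 1 Introduction

Agents that share an environment are seldom designed together. Routing services and trading systems, for example, are built by different parties, each of which selects and tunes its own learning algorithm. Convergence theorems for independent learning usually assume more agreement than this. The players exchange no messages during play, but they run the same algorithm at comparable speeds.

Maheshwari, Wu, Pai and Sastry [1] analyze an independent actor-critic algorithm in Markov potential games (MPGs). Their players use a common best-response actor. The players' step sizes must have bounded ratios, and every critic must be faster than every actor. The policies then approach the smallest super-level set of the potential that contains all $\epsilon$-Nash equilibria. This set can contain policies far from equilibrium, and convergence to approximate equilibria is obtained under a further assumption on the game. The paper closes by asking what happens when agents use different algorithms. We address the following form of that question.

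> *If every player chooses her own update rule and her own learning rates, can play still be guaranteed to settle at a Nash equilibrium?*

We show that it can, provided each player passes her updates through a simple filter. The resulting dynamics have four features.

1. **Actors are heterogeneous.** A player may propose any history-dependent change of policy. Her proposals need only obey a speed limit and include a small push toward a greedy action.
2. **Timescales are private.** No assumption compares the parameters of two players. The ratio of two learning rates may tend to infinity or oscillate.
3. **Feedback is minimal.** Play follows a single trajectory, with the bandit feedback and the temporal-difference critic of [1].
4. **The filter tunes itself.** It uses no information about the game or about the other players.

Our main result, Theorem 1, states that in every MPG satisfying the transition assumption of [1], the policies converge almost surely to one exact stationary Nash equilibrium. The convergence is polynomially fast, with an exponent that depends on the sample path. The theorem covers games with continua of equilibria.

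Theorem 2 shows that the filter cannot be dropped. The unfiltered policies can cycle forever in a team game, even under the hypotheses of the main theorem of [1]. With uncoordinated step sizes, the conclusion of that theorem itself fails, however small the exploration probability.

The usual two-timescale analysis is unavailable, because a slow critic cannot track a fast opponent. We use two other arguments. First, we charge the potential lost through stale estimates to the policy movement that made them stale. Second, we use the Łojasiewicz inequality to bound the movement of whichever player has the largest tolerance. This would ordinarily say nothing about the other players. The filter, however, gives the largest tolerance to the player who has moved the most, so one bound controls everyone.

### 1.1 Additional related works

Policy gradient methods in MPGs are studied in [2–5], with a common update rule. Donmez, Arslantas and Sayin [6] give payoff-based dynamics for identical-interest stochastic games. Their players share step-size exponents, and the limiting Nash gap is bounded by a multiple of the exploration rate. High-probability guarantees for specific online algorithms in Markov $\alpha$-potential games appear in [7, 8]. Our result is asymptotic and does not replace finite-time bounds of that kind.

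Leslie and Collins [9] let players learn on different timescales in static games, and prove convergence in two-player zero-sum and two-player partnership games. Chasnov et al. [10] give local guarantees for gradient play with unequal rates. Heterogeneous learning in zero-sum stochastic games is treated in [11, 12]. D'Andrea and Light [13] obtain regret guarantees for populations of different no-regret actors.

The closest work in aim is that of Yongacoglu, Arslan and Yüksel [14], who remove synchronization from decentralized Q-learning [15]. They treat the larger class of weakly acyclic games. Their players run one algorithm over deterministic policies, in phases of comparable length, and reach equilibrium with high probability when the parameters suit the game. To our knowledge, almost sure convergence to a single exact equilibrium with private actors and private timescales has not been established before.

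Several ingredients have precedents. Fixed switching tolerances are used in [14, 15], and Attouch and Soubeyran [16] require that a move be worth its length. Deducing finite length from a gradient inequality is due to Łojasiewicz [17]; see [18] for discrete iterations. Our critic estimate adapts the argument of Tsitsiklis [19]. The cycle in our example is that of Jordan's game [20, 21]. The example also uses the fact that teammates can disagree when each anticipates only the others' mistakes, as in Mertens' example [22]. The new ingredients are the self-tuned tolerance and its use to control all players at once.

**Outline.** Section 2 sets up the model. Section 3 gives the dynamics and proves convergence. Section 4 presents the example, and Section 5 concludes. Technical proofs are in the appendix.

## 2 Model

A Markov game has a finite player set $I$, a finite state set $S$, finite action sets $A_i$, rewards $u_i(s,a)$, transition probabilities $P(s'|s,a)$ and a discount factor $\delta\in(0,1)$. Stationary policy profiles form the polytope $\Pi=\prod_i\Delta(A_i)^S$. Let $V_i(s,\pi)$ be player $i$'s expected discounted reward from state $s$ under $\pi$. For $a\in A_i$, put
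$$Q_i(s,a;\pi)=u_i(s,a,\pi_{-i})+\delta\sum_{s'}P(s'|s,a,\pi_{-i})V_i(s',\pi),$$
where the argument $\pi_{-i}$ denotes averaging over the opponents' actions. We write $Q_i(\pi)$ for the whole table and $\|\cdot\|$ for the maximum norm.

**Definition 1** ([2]). The game is a *Markov potential game* if there is $\Phi:S\times\Pi\to\mathbb R$ such that, for all $s,i,\pi,\pi_i'$,
$$\Phi(s,\pi_i',\pi_{-i})-\Phi(s,\pi)=V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi).$$
We write $\Phi(\pi)=|S|^{-1}\sum_s\Phi(s,\pi)$.

**Definition 2.** The *Nash gap* of $\pi$ is
$$\mathrm{Gap}(\pi)=\max_{i,s,\pi_i'}\big[V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi)\big].$$
Let $\mathsf{NE}(\epsilon)=\{\pi:\mathrm{Gap}(\pi)\le\epsilon\}$. The elements of $\mathsf{NE}(0)$ are the *stationary Nash equilibria*.

We also use the loss of an action, and the largest loss among the actions in use:
$$\ell_i(s,a;\pi)=\max_bQ_i(s,b;\pi)-Q_i(s,a;\pi),\qquad \omega(\pi)=\max\{\ell_i(s,a;\pi):\pi_i(s,a)>0\}.$$
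By the one-stage deviation principle, $\pi$ is a Nash equilibrium if and only if $\omega(\pi)=0$.

The vector $V_i(\cdot,\pi)=(\mathrm{Id}-\delta P_\pi)^{-1}u_i(\cdot,\pi)$ is rational in $\pi$ and has no pole on $\Pi$. Hence $Q_i$, $\ell_i$ and $\mathrm{Gap}$ are Lipschitz on $\Pi$, and $\omega$ is lower semicontinuous.

## 3 Heterogeneous and Decentralized Learning Dynamics

**Information available to players.** Player $i$ knows $S$, $A_i$ and $\delta$. She observes the states, her own actions and her own realized rewards. She has no other information about the game, including the number of players.

### 3.1 Learning Dynamics

Player $i$ keeps a policy $\pi_i^t$, an estimate $q_i^t$ of her Q-function, and a scalar index $h_i^t$. A policy update is described by *transfers*: $f_i^t(a,b)$ is the probability mass she proposes to move from action $a$ to action $b$ at the current state. Let $e_a$ be the point mass at $a$.

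---

**Algorithm 1: Filtered actor-critic, player $i$**

*Initialization.* Choose any $\pi_i^1$, any $k_i,\lambda_i>0$ and any $h_i^1\ge1$. Set $q_i^1=0$.

*At each stage $t=1,2,\dots$:*

1. **Play.** Independently of the other players, draw $a_i^t$ from $\tilde\pi_i^t(s^t)$, where
$$\tilde\pi_i^t(s)=(1-\theta_i^t)\pi_i^t(s)+\theta_i^t\,\mathrm{Unif}(A_i).$$
Observe $r_i^t=u_i(s^t,a^t)$ and $s^{t+1}$.

2. **Update the critic.** Let $n$ be the number of occurrences of $(s^t,a_i^t)$ up to stage $t$. Set
$$q_i^{t+1}(s^t,a_i^t)=(1-\alpha_i(n))\,q_i^t(s^t,a_i^t)+\alpha_i(n)\big[r_i^t+\delta\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})\big].$$

3. **Propose.** Choose transfers $f_i^t(a,b)\ge0$ with $\sum_bf_i^t(a,b)\le\pi_i^t(s^t,a)$ for all $a$.

4. **Filter.** Accept the pair $(a,b)$ if
$$q_i^t(s^t,b)-q_i^t(s^t,a)\ \ge\ \kappa_i^t:=k_i\,t^{-1/h_i^t}.$$
Summing over accepted pairs, set
$$\pi_i^{t+1}(s^t)=\pi_i^t(s^t)+\sum f_i^t(a,b)(e_b-e_a),\qquad m_i^t=\sum f_i^t(a,b).$$

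5. **Update the index.**
$$h_i^{t+1}=h_i^t+\lambda_i\,m_i^t\;t^{1/(h_i^t)^2}.\tag{1}$$

All other entries stay unchanged.

---

The index $h_i^t$ is a weighted record of the distance travelled. The more a player has moved, the more slowly her tolerance $\kappa_i^t$ decays.

### 3.2 Convergence Analysis

The first assumption is the transition condition of [1].

**Assumption 1.** $\min_{s,a,s'}P(s'|s,a)>0$.

The second concerns one player at a time. We write $x\asymp y$ when $x/y$ stays between two positive constants.

**Assumption 2.** Each player $i$ has positive exponents with $\rho_i+\eta_i<\sigma_i\le\gamma_i<1$ such that the following hold.

- **(i)** The sequences $\alpha_i(n),\theta_i^t\in(0,1]$ are deterministic, with $\alpha_i(n)\asymp n^{-\rho_i}$ and $\theta_i^t\asymp t^{-\eta_i}$.
- **(ii)** Almost surely, $\sum_{a,b}f_i^t(a,b)=O(t^{-\sigma_i})$.
- **(iii)** Almost surely there is $c>0$ such that, for all large $t$, some maximizer $b^*$ of $q_i^t(s^t,\cdot)$ satisfies
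$$f_i^t(a,b^*)\ge c\,t^{-\gamma_i}\,\pi_i^t(s^t,a)\big[q_i^t(s^t,b^*)-q_i^t(s^t,a)\big]\quad\text{for all }a.$$

Condition (ii) makes a player's actor slower than her own critic. Condition (iii) prevents her from ignoring an improvement forever.

Here are some admissible actors. We suppress $i$, $t$ and $s^t$, and take $\beta\asymp t^{-\sigma}$ small enough for the transfers to be feasible.

- **Best response:** $f(a,b^*)=\beta\pi(a)$. Without the filter, this is the actor of [1]. Step sizes based on state counters are allowed, since each counter is almost surely of order $t$.
- **Pairwise comparison:** $f(a,b)=\beta\pi(a)[q(b)-q(a)]_+$.
- **Replicator with exploration:** $f(a,b)=\beta\pi(a)\tilde\pi(b)[q(b)-q(a)]_+$, provided $\sigma+\eta<1$.
- **An arbitrary learner:** $f(a,b)=\beta\pi(a)p(b)+\beta'\pi(a)\mathbf 1\{b=b^*\}$. Here $p$ is the action distribution recommended by any algorithm whatever, and $\beta'\asymp t^{-\gamma}$.

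A player may also switch among these rules as a function of her history.

**Theorem 1.** *Suppose that all players of a Markov potential game follow Algorithm 1, and that Assumptions 1 and 2 hold. Then, with probability 1, there are a stationary Nash equilibrium $\pi^\infty$ and a number $c>0$ such that*
$$\pi^t\to\pi^\infty\qquad\text{and}\qquad\sum_{t\ge1}t^{c}\,\|\pi^{t+1}-\pi^t\|<\infty .$$

**Corollary 1.** *With probability 1 there is $c>0$ such that*
$$\|\pi^t-\pi^\infty\|+\|\tilde\pi^t-\pi^\infty\|+\mathrm{Gap}(\tilde\pi^t)+\max_i\|q_i^t-Q_i(\pi^\infty)\|=O(t^{-c}).$$

The limit, the exponent and the implied constant may depend on the sample path.

We begin the proof with a bound on the critic that holds no matter how the policies move.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\alpha_i(n)\asymp n^{-\rho}$ and $\theta_i^t\asymp t^{-\eta}$, where $\rho>0$, $\eta\ge0$ and $\rho+\eta<w<1$. Let the policies depend on the past in any way. There are a constant $C$ and an almost surely finite time $T$ such that, for all $t\ge T$ and all $\varpi\in\Pi$,*
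$$\|q_i^t-Q_i(\varpi)\|\le Ct^{-\rho(1-\eta)/3}+C\max_{t-t^w\le\tau\le t}\|(\pi_i^\tau,\tilde\pi_{-i}^\tau)-\varpi\|.$$
*The constant $C$ does not depend on how the policies are updated, and $\Pr(T>t)\to0$ uniformly over all update rules.*

The proof is in Appendix B.1.

Fix $w_i\in(\rho_i+\eta_i,\sigma_i)$ for each player, and define
$$M_t=\sum_im_i^t,\qquad K_t=\sum_i\kappa_i^tm_i^t,\qquad H_t=\max_ih_i^t,\qquad\kappa_t=t^{-1/H_t}.$$
We have $\|\pi^{t+1}-\pi^t\|\le M_t$, and exploration decays polynomially. So Lemma 1 with $\varpi=\pi^t$ gives, for large $t$,
$$\mathrm{err}_i^t:=\|q_i^t-Q_i(\pi^t)\|\le Ct^{-c}+C\sum_{t-t^{w_i}\le\tau<t}M_\tau .\tag{2}$$
Nothing so far makes the last sum small, since opponents may be fast.

The rest of the argument is deterministic. We fix a sample path on which (2), Assumption 2 and the state-visit bounds of Fact A.2 hold. The letters $c,C$ denote positive constants that may depend on the path and change from line to line, but never depend on $t$.

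We need two properties of the potential, proved in Appendix B.2.

**Lemma 2.**

*(a) $\Phi$ extends analytically to a neighborhood of $\Pi$. Its derivative in the direction that adds $e_b-e_a$ to $\pi_i(s)$ is*
$$d^\pi(s)\,[Q_i(s,b;\pi)-Q_i(s,a;\pi)],\qquad\text{where }\ |S|^{-1}\le d^\pi(s)\le(1-\delta)^{-1}.$$

*(b) For every $v\in\mathbb R$ there are $\nu>1$ and $C,\epsilon>0$ such that, for $\pi\in\Pi$,*
$$|\Phi(\pi)-v|\le\epsilon\quad\Longrightarrow\quad|\Phi(\pi)-v|\le C\,\omega(\pi)^\nu.$$

The next lemma shows that the potential increases up to a small correction, even though some critics may be stale.

**Lemma 3.** *There are a number $\Phi_\infty$ and a nonincreasing sequence $E_t\to0$ such that*
$$E_t-E_{t+1}\ge K_t/|S|,\qquad \big|E_t-(\Phi_\infty-\Phi(\pi^t))\big|\le Ct^{-c}.\tag{3}$$
*Moreover, $\sum_tt^{-\epsilon}M_t<\infty$ for every $\epsilon>0$.*

*Proof.* An accepted transfer of player $i$ has true gain $Q_i(s^t,b;\pi^t)-Q_i(s^t,a;\pi^t)\ge\kappa_i^t-2\,\mathrm{err}_i^t$. By Lemma 2(a) and Taylor's theorem,
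$$\Phi(\pi^{t+1})-\Phi(\pi^t)\ge K_t/|S|-R_t,\qquad R_t:=C\Big(\sum_im_i^t\,\mathrm{err}_i^t+M_t^2\Big).\tag{4}$$

Take $T$ so large that (2) holds and $t^{w_i}\le t/2$ for all $i$ and all $t\ge T$. A move at stage $\tau$ then appears in (2) only for $\tau<t\le\tau+(2\tau)^{w_i}$. During those stages player $i$ moves at most $C\tau^{w_i-\sigma_i}$, by Assumption 2(ii). Exchanging the order of summation gives
$$\sum_{t=T}^{T'}m_i^t\sum_{t-t^{w_i}\le\tau<t}M_\tau\ \le\ C\sum_{T/2\le\tau\le T'}\tau^{w_i-\sigma_i}M_\tau .$$
The exponent $w_i-\sigma_i$ is negative and involves only player $i$'s own parameters. Since also $M_t\le Ct^{-c}$, there is $c_0>0$ such that
$$\sum_{t=T}^{T'}R_t\le C\sum_{T/2\le\tau\le T'}\tau^{-c_0}M_\tau,\tag{5}$$
with $C$ independent of $T$ and $T'$.

Each index $h_i^t$ is nondecreasing. If it is bounded, (1) gives $\sum_tm_i^t<\infty$. If it is unbounded, then $t^{-\epsilon}=o(\kappa_i^t)$ for every $\epsilon>0$. Hence, for all $\epsilon,\chi>0$, there is a finite $C_{\epsilon,\chi}$ with
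$$\sum_{\tau\le T'}\tau^{-\epsilon}M_\tau\le C_{\epsilon,\chi}+\chi\sum_{\tau\le T'}K_\tau\qquad\text{for all }T'.\tag{6}$$

Now sum (4) from $T$ to $T'$, and apply (5) and (6) with $\epsilon=c_0$ and $\chi$ small. As $\Phi$ is bounded,
$$\frac1{|S|}\sum_{t\le T'}K_t\le C+\frac1{2|S|}\sum_{t\le T'}K_t.$$
Thus $\sum_tK_t<\infty$, and (6) proves the last claim of the lemma.

That claim, with $\epsilon=c_0/2$, turns (5) into $\sum_{t\ge T}R_t\le CT^{-c_0/2}$. By (4), the bounded sequence $\Psi_t=\Phi(\pi^t)-\sum_{\tau\ge t}R_\tau$ satisfies $\Psi_{t+1}-\Psi_t\ge K_t/|S|$. Let $\Phi_\infty$ be its limit, and set $E_t=\Phi_\infty-\Psi_t$. ∎

So the total movement up to time $t$ grows more slowly than every power of $t$. This forces long quiet periods, during which all critics are accurate simultaneously.

**Lemma 4.** *For every large $t$ there are a stage $\bar t\in[t/2,t]$ and a profile $\hat\pi\in\Pi$ such that*
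$$\|\hat\pi-\pi^{\bar t}\|\le Ct^{-c},\qquad\omega(\hat\pi)\le C\kappa_t+Ct^{-c}.$$

*Proof.* Let $w=\max_iw_i$ and $\gamma=\max_i\gamma_i$, and fix $0<\epsilon<\min\{1-w,1-\gamma\}$. By Lemma 3, $\sum_{\tau\le t}M_\tau\le Ct^\epsilon$. The range $[t/2,t]$ contains at least $ct^{1-w}$ disjoint intervals of $2\lceil t^w\rceil$ stages. One of them, $J$, therefore satisfies
$$\sum_{\tau\in J}M_\tau\le Ct^{w-1+\epsilon}.\tag{7}$$

Let $\bar t$ be the first stage of $J$, and let $J'$ be the second half of $J$. For $\tau\in J'$, every player's window in (2) lies in $J$. Hence
$$\|\pi^\tau-\pi^{\bar t}\|+\|q_i^\tau-Q_i(\pi^{\bar t})\|\le Ct^{-c}\qquad(\tau\in J',\ i\in I).\tag{8}$$

Fix a state $s$. By Fact A.2, it is visited at least $ct^w$ times in $J'$. By (7), one of these visits $\tau$ has $M_\tau\le Ct^{\epsilon-1}$. For a player $i$ and an action $a$, put $g=\max_bq_i^\tau(s,b)-q_i^\tau(s,a)$. There are two cases.

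- If $g<\kappa_i^\tau$, then $g\le2k_i\kappa_t$, because $1\le h_i^\tau\le H_t$ and $\tau\ge t/2$.
- Otherwise the transfer in Assumption 2(iii) is accepted. Then $\pi_i^\tau(s,a)\,g\le Ct^{\gamma}M_\tau\le Ct^{\gamma+\epsilon-1}$, so one of the two factors is at most $Ct^{-c}$.

Together with (8), this shows that every triple $(i,s,a)$ satisfies
$$\ell_i(s,a;\pi^{\bar t})\le C\kappa_t+Ct^{-c}\qquad\text{or}\qquad\pi_i^{\bar t}(s,a)\le Ct^{-c}.$$
Wherever the first inequality fails, move the mass of $a$ to a maximizer of $Q_i(s,\cdot;\pi^{\bar t})$. The resulting profile $\hat\pi$ is within $Ct^{-c}$ of $\pi^{\bar t}$. The bound on $\omega(\hat\pi)$ follows because $\ell_i$ is Lipschitz. ∎

We now come to the central step.

**Lemma 5.** *The sequence $H_t$ is bounded.*

*Proof.* Suppose that $H_t\to\infty$. Then every fixed negative power of $t$ is eventually smaller than every fixed positive power of $\kappa_t$.

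Take $\bar t$ and $\hat\pi$ from Lemma 4. By (3), $\Phi(\hat\pi)\to\Phi_\infty$, so Lemma 2(b) applies with $v=\Phi_\infty$. Since $E$ is nonincreasing, for **every** large $t$,
$$E_t\le E_{\bar t}\le|\Phi_\infty-\Phi(\hat\pi)|+Ct^{-c}\le C\kappa_t^{\,\nu}.\tag{9}$$
Choose $\epsilon>0$ such that $\vartheta:=(1+\epsilon)/\nu<1$.

Consider a large $t$ with $H_{t+1}>H_t$. Let $j$ be a player with $h_j^{t+1}=H_{t+1}$, and write $h=h_j^t$. Because $H_t$ eventually exceeds all the bounded indices, $j$ is one of the finitely many players whose index tends to infinity. We may therefore assume that $1/h\le\epsilon$ and $1/h^2\le\sigma_j/2$. By (1) and Assumption 2(ii),
$$0\le H_t-h\le h_j^{t+1}-h\le Ct^{-\sigma_j/2}\le1/\log t.$$
Thus $1/h-1/H_t\le1/\log t$, which gives
$$t^{1/h}\le e/\kappa_t.\tag{10}$$
In words, a player who raises the largest index has the largest tolerance, up to a constant factor.

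Since $m_j^t>0$, (3) shows that $E_t>0$. Also $m_j^t\le K_t\,t^{1/h}/k_j$. Applying (1), (10), (3) and (9) in turn,
$$H_{t+1}-H_t\ \le\ CK_t\,(t^{1/h})^{1+\epsilon}\ \le\ C\,\frac{E_t-E_{t+1}}{\kappa_t^{1+\epsilon}}\ \le\ C\,\frac{E_t-E_{t+1}}{E_t^{\vartheta}}.$$
By concavity of $x\mapsto x^{1-\vartheta}$,
$$H_{t+1}-H_t\le C\big(E_t^{1-\vartheta}-E_{t+1}^{1-\vartheta}\big).$$
This inequality also holds when $H_{t+1}=H_t$. Its right side is summable, which contradicts $H_t\to\infty$. ∎

*Proof of Theorem 1.* Let $H=\lim H_t$, which is finite by Lemma 5. Summing (1) gives
$$\sum_tt^{1/H^2}m_i^t\le H/\lambda_i\qquad\text{for each }i.$$
This is the claimed length bound, with $c=1/H^2$. In particular, $\pi^t$ converges to some $\pi^\infty$.

Next, $\kappa_t\le t^{-1/H}\to0$. The profiles of Lemma 4 therefore satisfy $\hat\pi\to\pi^\infty$ and $\omega(\hat\pi)\to0$. By lower semicontinuity, $\omega(\pi^\infty)=0$, so $\pi^\infty$ is a Nash equilibrium. ∎

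*Proof of Corollary 1.* The preceding proof gives $\sum_{\tau\ge t}M_\tau=O(t^{-1/H^2})$. Combine this with (2), the decay of $\theta_i^t$ and the Lipschitz continuity of $Q_i$ and $\mathrm{Gap}$. ∎

**Remark.** The critics enter the proof only through (2). Each player may therefore also use her own estimator, as long as it satisfies (2) almost surely for some $w_i\in(0,\sigma_i)$.

## 4 An Example without the Filter

We now construct a team game on which the unfiltered dynamics fail. Three fast players will follow the best-response dynamics of Jordan's game,
$$\dot x_i\in-\mathrm{Sgn}(x_{i+1})-x_i,\qquad x\in[-1,1]^3,\tag{11}$$
where indices are taken modulo 3 and $\mathrm{Sgn}(0)=[-1,1]$. This inclusion has an attracting periodic orbit $\Gamma$. Along $\Gamma$, the time average of $x_1$ is zero and that of $x_1x_2$ is negative (Lemma 6 in Appendix B.3). Write the latter average as $-4D$, so that $0<D\le1/4$.

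**Players and states.** Players $1,2,3$ have actions $\pm1$, and player 4 has actions $0,\dots,4$. The states are a hub $o$ and four others, $s_1,s_2,s_3,s_*$.

**Transitions.** The next state is always $o$ with probability $1/2$. From a non-hub state, each non-hub state has probability $1/8$. From $o$, state $s_j$ has probability $(2+a_{j-1}a_j)/20$, and $s_*$ has the remaining probability. All transition probabilities are at least $1/20$.

**Common reward.** At $s_j$ the reward is $-1$ if $a_j=-1$, and $0$ otherwise. At $s_*$ it is $0$. At $o$ it is $g_{a_4}$, where
$$g_0=0,\qquad g_{1,2}=\pm a_1-D,\qquad g_{3,4}=\pm(a_1a_2+4D)-D.$$

Set $\delta=D/30$. Rewards are bounded by 3, so every discounted continuation value is at most $3\delta/(1-\delta)\le D/8$ in absolute value. The potential $\Phi(s,\cdot)$ is the common value function.

**Theorem 2.** *Fix $0<\rho<\sigma<\rho'<\sigma'<1$. Let all players use the best-response actor and accept every transfer. Let $\theta_i^t=\theta t^{-\eta}$ and*
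$$\alpha_i(n)=(n+1)^{-\rho},\quad\beta_i(n)=y(n+1)^{-\sigma}\quad(i\le3),$$
$$\alpha_4(n)=(n+1)^{-\rho'},\quad\beta_4(n)=y'(n+1)^{-\sigma'},$$
*where $\beta_i$ is evaluated at the visit count of the current state. For every $\theta\in(0,1/64]$, every sufficiently small $\eta\ge0$ and every $p>0$, there are $y,y'\in(0,1)$ and an initial profile such that the following hold with probability at least $1-p$.*

*(a) The sequence $\pi^t$ does not converge.*

*(b) $\liminf_t\mathrm{Gap}(\pi^t)\ge7D/8$.*

*(c) $\Phi(\pi^t)\to0$, whereas $\Phi\ge D/40$ on $\mathsf{NE}(D/20)$.*

*Statement (a) also holds if player 4 is removed and the hub reward is zero.*

For $\eta=0$, this is the algorithm of [1], except that [1] does not explore in the first stage, which does not affect the proof. The three-player version satisfies all the step-size conditions of [1]. The four-player version violates only those that compare different players. By (c), its policies do not even approach the super-level set of [1], however small $\theta$ is.

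For small $\eta>0$, the parameters satisfy Assumption 2. Adding the filter then gives almost sure convergence to an exact equilibrium.

The mechanism is as follows. Player $i$'s critic accounts for the exploration of her teammates but not for her own. She therefore regards $s_i$ as safe and $s_{i+1}$ as costly, and tries to mismatch player $i+1$ at the hub. This produces (11). Against every fixed profile, one of player 4's nonzero actions is profitable. Her slow critic, however, sees only averages around the cycle, and on average all four of these actions lose. The proof is in Appendix B.4.

## 5 Conclusions

Players in a Markov potential game need not share an update rule or a timescale. If each filters her updates with a tolerance tuned to her own movement, their policies converge almost surely to one exact Nash equilibrium. Without the filter, uncoordinated learning rates can keep even a team away from equilibrium.

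Several questions remain. Our convergence exponent is random, and a finite-time version would require quantitative control of $H_t$. Assumption 2 excludes actors as slow as $1/t$. It is also open how much of the result survives when some players do not use the filter.

# Appendix

## A Review of Standard Tools

**Fact A.1 (Azuma–Hoeffding).** If $X_k$ are martingale differences with $|X_k|\le c_k$ for deterministic $c_k$, then
$$\Pr\Big(\Big|\sum_kX_k\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_kc_k^2}\Big).$$

**Fact A.2 (Visit counts).** Let $B_1,B_2,\dots$ be adapted events such that $B_\tau$ has conditional probability at least $c\tau^{-\eta}$ given the past. Let $0\le\eta<w<1$. Then there are $c'>0$ and an almost surely finite $T$ such that, for $t\ge T$:

- at least $c't^{1-\eta}$ of the events occur before stage $t$;
- at least $c't^{w-\eta}$ occur in each interval of $\lceil t^w\rceil$ stages within $[t/2,t]$.

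The constant $c'$ and a tail bound for $T$ depend only on $c,\eta,w$.

Indeed, each count stochastically dominates a binomial variable with success probability $ct^{-\eta}$. Chernoff's inequality bounds the failure probability at time $t$ by $Ct\exp(-c''t^{w-\eta})$, which is summable.

Under Assumption 1, this fact applies to visits to a state, with $\eta=0$. It also applies to visits to a pair $(s,a_i)$, with $\eta=\eta_i$.

**Fact A.3 (Łojasiewicz [17]).** If $g$ is real analytic near $x_0\in\mathbb R^d$, there are $\vartheta\in(0,1)$ and $C$ such that $|g(x)-g(x_0)|^\vartheta\le C\|\nabla g(x)\|$ for all $x$ near $x_0$.

## B Remaining Proofs

### B.1 Proof of Lemma 1

We drop the subscript $i$ from $q$ and $\alpha$. By induction, $\|q^t\|\le B:=\max|u_i|/(1-\delta)$. Define
$$(\mathcal T_\varpi q)(s,a)=u_i(s,a,\varpi_{-i})+\delta\sum_{s'}P(s'|s,a,\varpi_{-i})\,\varpi_i(s')^\top q(s').$$
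This is a $\delta$-contraction with fixed point $Q_i(\varpi)$. It is Lipschitz in $\varpi$, uniformly over $\|q\|\le B$. Let $\mathcal T^\tau$ be the operator for the profile $(\pi_i^\tau,\tilde\pi_{-i}^\tau)$.

**The noise.** The bracketed target in the critic update at stage $\tau$ equals $(\mathcal T^\tau q^\tau)(s^\tau,a_i^\tau)+\xi_\tau$. Here $|\xi_\tau|\le2B$, and $\xi_\tau$ has mean zero given the past, $s^\tau$ and $a_i^\tau$. Let $z^1=0$, and update $z$ exactly as $q$ is updated, but with target $\xi_\tau$.

Fix $(s,a)$. By Fact A.2 it is visited infinitely often. The noise terms at its successive visits are martingale differences, by optional sampling. After $n$ visits, $z(s,a)$ is their weighted sum with the deterministic weights
$$c_{k,n}=\alpha(k)\prod_{j=k+1}^n(1-\alpha(j)).$$
These weights sum to at most 1. They are at most $Cn^{-\rho}$ for $k\ge n/2$, and at most $\exp(-cn^{1-\rho})$ for $k<n/2$. Hence $\sum_kc_{k,n}^2\le Cn^{-\rho}$.

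By Fact A.1, the weighted sum exceeds $n^{-\rho/3}$ in absolute value with probability at most $2\exp(-cn^{\rho/3})$. A union bound and Fact A.2 now give, for all large $\tau$,
$$\|z^\tau\|\le C\tau^{-\rho(1-\eta)/3}.\tag{12}$$

**The contraction.** This part is pathwise, so it applies to all $\varpi$ at once. Put $y^\tau=q^\tau-z^\tau-Q_i(\varpi)$, so that $\|y^\tau\|\le4B$. Each update replaces one entry of $y^\tau$ by a convex combination of itself and the corresponding entry of $\mathcal T^\tau q^\tau-Q_i(\varpi)$. On the window $[t-t^w,t]$,
$$\|\mathcal T^\tau q^\tau-Q_i(\varpi)\|\le\delta\|y^\tau\|+(1-\delta)Z,$$
where
$$Z=\frac1{1-\delta}\max_{t-t^w\le\tau\le t}\Big(\|z^\tau\|+C\|(\pi_i^\tau,\tilde\pi_{-i}^\tau)-\varpi\|\Big).$$
Suppose that $\|y^\tau\|\le Z+Y$ at some stage of the window, with $Y\ge0$. Then this bound persists through the window, and all later targets there are at most $Z+\delta Y$ in absolute value.

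Choose $w'\in(\rho+\eta,w)$. For large $t$, the window contains at least $t^{w-w'}/3$ consecutive blocks of $\lceil t^{w'}\rceil$ stages. In each block, every pair is updated at least $ct^{w'-\eta}$ times, with step sizes at least $ct^{-\rho}$. So the product of its factors $1-\alpha$ over the block is at most $1/2$. Each block therefore replaces $Y$ by $(1+\delta)Y/2$, and
$$\|y^t\|\le Z+4B\Big(\frac{1+\delta}2\Big)^{t^{w-w'}/3}.$$
Together with (12), this proves the inequality. The only exceptional events came from Facts A.1 and A.2, whose bounds do not depend on the policies. ∎

### B.2 Proof of Lemma 2

(a) Fix a reference profile $\pi^\circ$ and pass from it to $\pi$ one player at a time. Definition 1 expresses $\Phi(\pi)-\Phi(\pi^\circ)$ as a finite sum of differences of value functions. Thus $\Phi$ is rational, with no pole on $\Pi$.

In directions that change only $\pi_i$, the function $\Phi$ has the same derivative as $|S|^{-1}\sum_{s'}V_i(s',\cdot)$. Differentiating $V_i=u_i(\cdot,\pi)+\delta P_\pi V_i$ gives the stated formula, with
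$$d^\pi(s)=|S|^{-1}\sum_{s'}\sum_{k\ge0}\delta^kP_\pi^k(s',s).$$
The term $k=0$ gives the lower bound on $d^\pi$, and the geometric series gives the upper bound.

(b) Let $F$ be a closed face of $\Pi$, and let $\nabla_F\Phi$ be the gradient along its affine hull. Apply Fact A.3 in that hull at every point of the compact set $F\cap\{\Phi=v\}$, and take a finite subcover. For small $\epsilon\le1$, this subcover contains $F\cap\{|\Phi-v|\le\epsilon\}$. Taking the largest exponent and constant gives
$$|\Phi-v|^\vartheta\le C\|\nabla_F\Phi\|\qquad\text{on }F\cap\{|\Phi-v|\le\epsilon\}.$$
For a vertex this is trivially true when $\epsilon$ is small. There are finitely many faces, so $\vartheta,C,\epsilon$ can be chosen common to all.

Given $\pi$, let $F$ be the face that contains it in its relative interior. The tangent space of $F$ is spanned by the directions $e_b-e_a$ with $a,b$ in the support of some $\pi_i(s)$. For such pairs, $|Q_i(s,b;\pi)-Q_i(s,a;\pi)|\le\omega(\pi)$. By (a), $\|\nabla_F\Phi(\pi)\|\le C\omega(\pi)$. Take $\nu=1/\vartheta$. ∎

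### B.3 The periodic orbit

The orbit is classical [21], and part (b) below is a standard perturbation argument [23]. We include proofs for completeness.

**Lemma 6.**

*(a) The inclusion (11) has an asymptotically stable periodic orbit $\Gamma$, of period $L$ say, near which solutions are unique. Along $\Gamma$, the average of $x_1$ is zero and the average of $x_1x_2$ is negative.*

*(b) For every $\epsilon_0>0$ there is $\epsilon_1>0$ with the following property. Let $x^{n+1}=x^n+\beta_n(v^n-x^n)$ start within $\epsilon_1$ of $\Gamma$, where $0<\beta_n\le\epsilon_1$ and $v^n\in[-1,1]^3$. Suppose that $v_i^n=-\mathrm{sgn}(x_{i+1}^n)$ whenever $|x_{i+1}^n|\ge\epsilon_1$. Interpolate linearly, giving step $n$ duration $\beta_n$. Then, on every time interval of length at most $2L$, the path is within $\epsilon_0$ of a solution on $\Gamma$.*

*Proof.* (a) From $(X,0,-Y)$, with $X,Y\in(0,1)$, the solution moves straight toward $(-1,1,-1)$. After time $\log(1+X)$ it reaches $(0,Y',-X')$, where
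$$X'=\frac{X+Y}{1+X},\qquad Y'=\frac X{1+X}.$$
The map $\Sigma(x)=-(x_3,x_1,x_2)$ preserves (11), has order six, and sends this endpoint to $(X',0,-Y')$.

The map $(X,Y)\mapsto(X',Y')$ fixes the point $X=(\sqrt5-1)/2$, $Y=X^2$. Its Jacobian there has eigenvalues $X$ and $-X^2$, both of modulus less than one. This gives a hexagonal orbit $\Gamma$. Near $\Gamma$, at most one coordinate vanishes at a time, and it crosses zero with nonzero speed. So solutions are unique there, and $\Gamma$ is asymptotically stable.

On $\Gamma$, the map $\Sigma$ acts as a time shift. Since $\Sigma^3=-\mathrm{Id}$, the average of $x_1$ is zero. The average of $x_1x_2$ is one third of the average of the $\Sigma$-invariant function $x_1(x_2+x_3)+x_2x_3$. Inside the first edge we have $x_1>0$ and $0<x_2<Y<-x_3$, so this function is negative.

(b) By (a), there are $d\in(0,\epsilon_0)$ and $T>0$ such that every solution starting within $2d$ of $\Gamma$ has two properties. It is within $d/2$ of $\Gamma$ at time $T$. On each interval of length $2L$, it is within $\epsilon_0/2$ of a solution on $\Gamma$.

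The right side of (11) is bounded and has convex values and a closed graph. By the Arzelà–Ascoli theorem, if $\epsilon_1\le d$ is small enough, every piece of the interpolated path of duration at most $T+2L$ is within $d/2$ of a solution. By induction, the path is within $d$ of $\Gamma$ at every multiple of $T$. The claim follows. ∎

### B.4 Proof of Theorem 2

Write $\theta_t=\theta t^{-\eta}$. Take $\eta$ so small that
$$\eta<\min\Big\{\frac{\rho(1-\eta)}3,\ \frac{\sigma-\rho}2,\ 1-\sigma'\Big\},\qquad\sigma<\rho'(1-\eta).\tag{13}$$
For $i\le3$, let $x_i^t$ be the mean action under $\pi_i^t(o)$. Define
$$\psi_t=\max\big\{\pi_1^t(s_1,-1),\ \pi_2^t(s_2,-1),\ \pi_3^t(s_3,-1),\ 1-\pi_4^t(o,0)\big\}.$$
Start with $x^1\in\Gamma$ and $\psi_1=0$.

Choose $\epsilon_0$ small compared with $D$ and with the diameter of $\Gamma$. Take $\epsilon_1$ from Lemma 6(b), and choose $\epsilon$ small compared with $D$ and $\delta\epsilon_1$. Let $t^*$ be the first stage with $\psi_t>\epsilon\theta_t$. We will choose $y$, and then $y'$, so that $t^*=\infty$ with probability at least $1-p$.

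**Step 1: the fast players follow $\Gamma$.** Fix $i\le3$ and put $\varpi=(\pi_i^t,\tilde\pi_{-i}^t)$. All non-hub states have the same transition law, which does not depend on actions. Therefore
$$Q_i(s_i,+1;\varpi)-Q_i(s_i,-1;\varpi)=1,$$
$$V_i(s_j,\varpi)-V_i(s_*,\varpi)=-\tfrac12\theta_t\mathbf 1\{j\ne i\}+O(\psi_t).$$
Since $g_0=0$ and $\sum_kg_k$ is constant, player $i$'s action changes the expected hub reward by $O(\psi_t)$. It affects the transition probabilities only of $s_i$, $s_{i+1}$ and $s_*$. Hence
$$Q_i(o,+1;\varpi)-Q_i(o,-1;\varpi)=-\frac{\delta\,\theta_t(1-\theta_t)}{20}\,x_{i+1}^t+O(\psi_t),\tag{14}$$
with an absolute implied constant.

Apply Lemma 1 with $w=(\rho+\sigma)/2$. All state counts are eventually at least $ct$, so all policy steps are $O(t^{-\sigma})$. By (13),
$$\|q_i^t-Q_i(\varpi)\|\le Ct^{-\rho(1-\eta)/3}+Ct^{w-\sigma}=o(\theta_t).$$
These bounds are uniform in $y,y'\in(0,1)$. So there is a deterministic $T_1$, independent of $y$ and $y'$, such that with probability at least $1-p/2$ the following hold for all $t\ge T_1$ and $i\le3$:

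- every state count is at least $ct$;
- player $i$'s greedy action at $s_i$ is $+1$;
- if $t<t^*$ and $|x_{i+1}^t|\ge\epsilon_1$, her greedy action at $o$ is $-\mathrm{sgn}(x_{i+1}^t)$.

Work on this event. The probability $\pi_i^t(s_i,-1)$ is at most $yT_1$ up to stage $T_1$. Afterwards it is multiplied by $1-\beta_i(n)$ at each visit to $s_i$. Thus, for all $t$,
$$\pi_i^t(s_i,-1)\le Cy\exp(-cyt^{1-\sigma})\le C'y^{1-\eta/(1-\sigma)}\,t^{-\eta},\tag{15}$$
with constants independent of $y$ and $y'$.

Fix $y$ so small that the last expression is at most $\epsilon\theta_t$ and that $2yT_1\le\epsilon_1$. Lemma 6(b) then applies to $x^t$ between stages $T_1$ and $t^*$.

**Step 2: the slow critic averages around $\Gamma$.** Divide the hub visits into blocks, cutting whenever $\sum_n\beta_1(n)$ passes a multiple of $L$. These blocks are deterministic in the visit index. A block beginning at visit $n$ contains $N\asymp n^\sigma$ visits, and its step sizes $\beta_1$ agree up to a factor $1+o(1)$. Hub visits occur independently with probability $1/2$. So, by the law of large numbers, $\theta_t=(1+o(1))\theta(2n)^{-\eta}$ throughout the block.

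Fix $k\ne0$ and a late block completed before $t^*$. At each visit, player 4 chooses $k$ with conditional probability $(1+O(\epsilon))\theta_t/5$, independently of the other players. Her expected reward from $k$ is $g_k$ evaluated at $(1-\theta_t)x^t$. By Step 1 and the definition of $D$, the block average of this quantity is at most
$$-D+8\theta D+O(\epsilon_0)+o(1)\ \le\ -\tfrac78D+O(\epsilon_0)+o(1).$$

Apply Fact A.1 to the number of plays of $k$ in the block and to their total reward. Each is within $N^{2/3}$ of the sum of its conditional expectations, except with probability $C\exp(-cN^{1/3})$. These probabilities are summable over blocks. Also $N^{2/3}=o(N\theta_t)$, because $\eta<\sigma/3$. Hence, in every late block completed before $t^*$, action $k$ is played at least $cNn^{-\eta}$ times, with mean reward at most $-3D/4$. The mean of the corresponding critic targets is at most $-5D/8$.

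By Fact A.2, the counter of $(o,k)$ at the start of the block is at least $cn^{1-\eta}$, which is much larger than $N$. So the step sizes $\alpha_4$ used in the block agree up to a factor $1+o(1)$. Their sum is at most $Cn^{\sigma-\rho'(1-\eta)}=o(1)$. The targets in the block therefore receive asymptotically equal weights, and we obtain two conclusions.

- Within a block, complete or not, $q_4(o,k)$ changes by $o(1)$.
- Across a late block completed before $t^*$, it is replaced by a convex combination of itself and a number at most $-D/2$. The weight on that number is at least $cNn^{-\eta-\rho'}$.

These weights have a divergent sum, since $\eta+\rho'<1$. None of the bounds depends on $y'$. So there is a deterministic $T_2\ge T_1$, independent of $y'$, such that outside a further event of probability $p/2$,
$$q_4^t(o,k)\le-D/4\qquad\text{for all }k\ne0\text{ and }T_2\le t<t^*.$$
On the other hand, $|q_4^t(o,0)|\le D/8$ at all times. Thus player 4's greedy action at $o$ is $0$ throughout this range.

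As in (15), for $t\le t^*$,
$$1-\pi_4^t(o,0)\le Cy'\exp(-cy't^{1-\sigma'})\le C'(y')^{1-\eta/(1-\sigma')}\,t^{-\eta}.$$
Choose $y'$ so that this is at most $\epsilon\theta_t$. Together with (15), this rules out $t^*<\infty$.

**Step 3: conclusions.** With probability at least $1-p$, the sequence $x^t$ follows $\Gamma$ forever and $\psi_t\to0$. This proves (a). Step 1 alone proves (a) in the three-player game. The expected reward under $\pi^t$ is $O(\psi_t)$ at every state, so the common value $V(s,\pi^t)$ tends to $0$ for all $s$.

Now consider any profile, with hub means $x$. If $|x_1|\ge2D$, one of player 4's actions $1,2$ has expected reward at least $D$. Otherwise $x_1x_2>-2D$, and action 3 has expected reward at least $D$. So player 4 always has a deviation worth at least $D-D/8$ from $o$. This proves (b).

Finally, let $\pi\in\mathsf{NE}(D/20)$. The same deviation gives $V(o,\pi)\ge7D/8-D/20$. At each of the other four states, a first reward of zero is automatic or can be secured by one player. The value there is therefore at least $-D/8-D/20$. Averaging over the five states,
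$$\Phi(\pi)\ge\frac15\Big(\frac{7D}8-\frac{4D}8\Big)-\frac D{20}=\frac D{40}.$$
This proves (c). ∎
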